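\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Price of Robustness under Secure Aggregation:\\
Bits and Rounds for Mean Estimation with Poisoned Clients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the mean of $n$ client vectors in $\R^d$ when a constant fraction of them are poisoned and the server sees only sums computed by secure aggregation (SecAgg). We determine the communication needed to match, up to a constant factor, the accuracy of a server that sees every vector. Let $N=\min(n,d)$. With one round, $\tilde\Theta(dN)$ bits per client are necessary and sufficient. With any constant number of rounds greater than one, the cost is $\tilde\Theta(d+N^2)$, and the saving comes from a random projection. Reducing the second term to $N^{2-\Omega(1)}$ requires $\Omega(\log N)$ rounds. The best lower bound previously available was the counting bound $\Omega(d)$.

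Our main tool is an inequality showing that a round of low-communication interaction can only multiply the information about a planted direction by a bounded factor. It also applies to streams in adversarial order. Robust mean estimation in $o(\log d)$ passes needs $d^{2-o(1)}$ bits of memory, and one-pass principal component analysis in $d^{2-\Omega(1)}$ bits needs a spectral ratio of $\Omega(\log d/\log\log d)$.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by repeatedly averaging updates computed by its clients. Two safeguards are commonly wanted from this step. Secure aggregation (SecAgg) \cite{bonawitz} hides individual updates by giving the server only a sum over a finite group. Robust aggregation limits the damage that poisoned updates can do. The two pull in opposite directions, because the natural way to find a bad update is to compare it with the others. Reconciling them is among the open problems of FL listed in \cite[Section 5.4]{aopfl}.

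Without SecAgg, the best accuracy is known. If a fraction $\eta$ of the updates is poisoned and the rest have covariance at most $\sigma^2I$, the honest mean can be estimated with error $\Theta(\sigma\sqrt\eta)$ in every dimension \cite{scv,dkbook}. Rules that are cheap under SecAgg, such as clipping and the geometric median \cite{rfa}, can lose a factor polynomial in $d$. The optimal error can be recovered by opening the sums of many small buckets of clients \cite{zhu}, but the server then receives far more than one vector. We ask whether this is necessary: how many bits, and how many rounds, does SecAgg need to be as robust as a trusted server?

Chen, Choquette-Choo, Kairouz and Suresh \cite{cks} answered the analogous question for differential privacy using two observations. First, the server learns only one group element, so all clients together convey no more bits than one client sends. Second, when some error is unavoidable anyway, the updates can be randomly projected to a dimension governed by $n$ rather than $d$.

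We carry both observations from privacy noise over to poisoning. Applied to the whole cohort, the first gives only $\Omega(d)$, since the answer is a single vector. We apply it to several sub-cohorts, on data arranged so that no sub-cohort can tell which of its own members are poisoned. The second observation gives a matching protocol. In contrast with the private case, the projection helps only if there is a second round. For constant $\eta$ and $N=\min(n,d)$, our results are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Rounds of SecAgg & Bits per client for error $O(\sigma\sqrt\eta)$\\
\midrule
one & $\tilde\Theta(dN)$\\
any constant $r\ge2$ & $\tilde\Theta(d+N^2)$\\
$o(\log N)$ & $\Omega(d+N^{2-o(1)})$\\
\bottomrule
\end{tabular}
\end{center}

The usual regime in FL is $n\le d$. There the first row says that, up to logarithms, no one-round protocol is cheaper than sending the server all $n$ updates side by side. The second row says that for $n\le\sqrt d$, one more round brings the cost down to that of plain averaging. The protocols are short combinations of known techniques. Our main contribution is the lower bounds, especially the one for many rounds.

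\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} collects the tools we use, and Section~\ref{sec:form} defines the problem. Section~\ref{sec:main} gives the protocols and the matching lower bounds. Section~\ref{sec:stream} derives the consequences for streaming, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Communication cost of SecAgg}
After \cite{cks}, optimal costs were studied for frequency estimation \cite{freq}, heavy hitters \cite{hh} and instance-adaptive mean estimation \cite{ullah}. These works do not consider poisoned inputs. For robust estimation with SecAgg, we know of no lower bound beyond the $\Omega(d)$ that follows from the counting argument of \cite{cks}.

\paragraph{Robust aggregation}
Efficient estimators with (nearly) dimension-free error originate in \cite{dkk,lrv}. The geometric median can be computed by repeated calls to SecAgg \cite{rfa}. Bucketing is used for robustness in \cite{khj} and is combined with SecAgg in \cite{share,zhu}. Our one-round protocol is bucketing followed by a median-of-means rule in the style of \cite{lm}. Random projections have been used to speed up outlier filtering \cite{dhl,randeigen}. Protocols such as \cite{brea} securely compute pairwise distances. They use a stronger primitive than summation and lie outside our model.

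\paragraph{Streaming and planted directions}
Diakonikolas, Kane, Pensia and Pittas \cite{dkpp} estimate a mean robustly in nearly linear memory. They use one pass when the stream is i.i.d., and polylogarithmically many passes on a fixed dataset. Quadratic one-pass memory bounds are known for linear separation and regression \cite{dks}.

The closest work to our lower bounds is that of Price and Xun \cite{px} on principal component analysis (PCA). They hide a common row in several Gaussian blocks to show that mergeable summaries of nearly linear size need spectral ratio $\tilde\Omega(\sqrt d)$. Our hard instance and our one-round argument adapt theirs, with the hidden row replaced by a hidden contrast between honest and poisoned rows. That argument does not extend to interaction, because after one round the players know something about what is hidden.

Geometric growth of information per step was proved for matrix-vector queries in \cite{ser}. We prove it for arbitrary messages. The device of drawing many nearly orthogonal copies of a hidden vector comes from lower bounds for the gap Hamming problem \cite{cr,sherstov}.

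\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\gamma$ for the standard Gaussian law on the space at hand. For a symmetric matrix $M$, $M_+$ is its positive part. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

\subsection{Information measures}
Entropy, mutual information and $\KL$ divergence are in nats. We use the chain rule, data processing, and the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\nu f\le \KL(\nu\|\pi)+\ln\E_\pi e^f .
\end{equation}
We also use the entropic form of the geometric Brascamp--Lieb inequality.

\begin{lemma}[\cite{cce,bclm}]\label{lem:bl}
Let $U_j$ be orthogonal projections onto subspaces $E_j$ of a Euclidean space, and let $w_j\ge0$ satisfy $\sum_jw_jU_j\preceq I$. Let $\nu$ be a probability law on the space and $\nu_j$ its image under $U_j$. Then $\sum_jw_j\KL(\nu_j\|\gamma_{E_j})\le\KL(\nu\|\gamma)$.
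\end{lemma}

The lemma is usually stated with $\sum_jw_jU_j=I$. The form above follows by adding the eigenlines of $I-\sum_jw_jU_j$.

\subsection{Random matrices and projections}
\begin{lemma}[standard; see \cite{vershynin,ball}]\label{lem:rm}\leavevmode
\begin{enumerate}
\item[(a)] A standard Gaussian $m\times D$ matrix $G$ satisfies $\Pr(\|G\|>\sqrt m+\sqrt D+u)\le e^{-u^2/2}$ for $u\ge0$.
\item[(b)] Let $S\in\R^{q\times d}$ have independent uniform entries $\pm1/\sqrt q$, with $q\ge Cn$. For any fixed subspace of dimension at most $n$, with probability at least $0.9$, every $z$ in the subspace satisfies $\|z\|/2\le\|Sz\|\le2\|z\|$.
\item[(c)] For $v\sim N(0,I_D)$ and a fixed unit vector $u$, $\Pr(|\langle u,v\rangle|\ge\|v\|/4)\le2e^{-D/32}$.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}\label{sec:form}

\paragraph{Robust distributed mean estimation (DME)}
Client $i\in[n]$ holds $x_i\in\R^d$ with $\|x_i\|\le c$. For $\cK\subseteq[n]$, let $\mu_\cK$ and $\Sigma_\cK$ be the mean and covariance of $x_i$ for $i$ uniform in $\cK$. An unknown \emph{honest set} $\cH$ satisfies
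\[
|\cH|\ge(1-\eta)n,\qquad \Sigma_\cH\preceq\sigma^2I,
\]
and the remaining vectors are arbitrary. The parameters $0<\eta\le1/4$ and $0<\sigma\le c$ are public. An estimator $\hat\mu$ is \emph{$\rho$-robust} if, for every such input and honest set,
\[
\Pr\big(\|\hat\mu-\mu_\cH\|\le\rho\,\sigma\sqrt\eta\big)\ge2/3 .
\]

\paragraph{SecAgg protocols}
We use the model of \cite{cks}, extended to $r$ rounds. In round $t$, the server chooses a finite abelian group $\mathcal Z_t$. Each client computes an element of $\mathcal Z_t$ from its input and the sums of earlier rounds, and the server learns the sum of these elements. Encoders may be nonlinear and may differ between clients. Broadcasts, shared randomness and private randomness are free. The \emph{cost} $b$ is the worst-case value of $\sum_t\log_2|\mathcal Z_t|$.

Inputs are fixed before the randomness is drawn. As in \cite{rfa}, poisoned clients choose their vectors freely but run the prescribed encoder. Some such assumption is needed, since otherwise one client could make the sum uniform. Our lower bounds hold all the more against stronger adversaries, and for protocols that must also be private.

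Throughout, $N=\min(n,d)$ and $\omega=\log_2(ndc/(\sigma\eta))$.

\section{Communication Cost of Robust DME with SecAgg}\label{sec:main}

We look for the least cost at which a SecAgg protocol is $O(1)$-robust.

\paragraph{Optimal error with a trusted server}
The benchmark comes from the following well-known fact \cite{scv}.

\begin{lemma}\label{lem:overlap}
If $|\cH|,|\cK|\ge(1-\eta)n$, then $\|\mu_\cH-\mu_\cK\|\le\sqrt{2\eta}\,\big(\|\Sigma_\cH\|^{1/2}+\|\Sigma_\cK\|^{1/2}\big)$.
\end{lemma}

A server that sees all inputs can output the mean of any large set with covariance at most $\sigma^2I$. This is $3$-robust, and the order $\sigma\sqrt\eta$ cannot be improved when $\eta n\ge1$ \cite{dkbook}.

\paragraph{Communication cost of bucketing}
If $n\le d$, each client can write its vector into its own block of coordinates, so that the sum reveals all inputs. If $n>d$, it is enough to reveal the sums of $O(d)$ random buckets.

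\begin{theorem}\label{thm:one}
There is a $50$-robust one-round protocol of cost $O(dN\omega)$.
\end{theorem}

\paragraph{Dimensionality reduction with a second round}
To choose which clients to keep, the server needs the norms $\|\Sigma_\cK\|$ only up to a constant factor. A random projection to $O(n)$ dimensions preserves all of them at once, and the distortion is absorbed by the error that poisoning causes anyway. This gives the following protocol for $n\le d$.

\begin{enumerate}
\item Clients round their vectors to a fine grid. The server broadcasts the matrix $S$ of Lemma~\ref{lem:rm}(b), with $q=O(n)$ rows.
\item \emph{First sum.} Client $i$ writes $Sx_i$ into block $i$ and zeros elsewhere.
\item The server finds a set $\cK$ of at least $(1-\eta)n$ clients whose projected vectors have covariance at most $16\sigma^2I$.
\item \emph{Second sum.} Clients in $\cK$ send $x_i$ and the others send zero. The server divides by $|\cK|$.
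\end{enumerate}

\begin{theorem}\label{thm:two}
There is a $50$-robust protocol with at most two rounds and cost $O((d+N^2)\omega)$.
\end{theorem}

\paragraph{Lower bounds for robust DME with SecAgg}
Both protocols are optimal up to the factor $\omega$ when $\eta$ is constant.

\begin{theorem}[main lower bound]\label{thm:main}
Let $\rho\ge1$, $N\ge C\rho^2/\eta^2$ and $c\ge\sigma\sqrt N$. Consider a $\rho$-robust SecAgg protocol of cost $b$.
\begin{enumerate}
\item[(a)] If it has one round, then $b\ge dN/(C\rho^4)$.
\item[(b)] If it has $r$ rounds, then $b\ge\max\big\{d-1,\;N^2\big(\eta/(C\rho^4)\big)^{4r}\big\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\eta\in(0,1/4]$ and $\rho\ge50$, and let $\sqrt N\le c/\sigma\le\mathrm{poly}(nd)$ with $N$ sufficiently large. Up to a factor $O(\log(nd))$, the optimal cost of $\rho$-robust DME is $dN$ for one round and $d+N^2$ for every constant $r\ge2$. For fixed $\beta>0$, cost $O(N^{2-\beta})$ requires $\Omega(\log N)$ rounds.
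\end{corollary}

To prove Theorem~\ref{thm:main}, we split the clients into $P=\Theta(\rho^2)$ sub-cohorts. However large a sub-cohort is, it affects the server only through its partial sums. It can therefore be treated as one player who sends $b$ bits in total. We give these players the following task.

\begin{definition}[planted direction problem]\label{def:pd}
Let $P,s\ge1$ and $g\ge2$ be integers, let $m=sg$, and let $D\ge\max(Pm,200)$. Draw $v\sim N(0,I_D)$. Independently for each player $p\in[P]$, draw a standard Gaussian $G_p\in\R^{m\times D}$ and a set $O_p\subset[m]$ containing one uniform element from each of $s$ consecutive blocks of size $g$. Define
\[
a_p=\frac{\one_{O_p}-\one/g}{\sqrt{s(1-1/g)}},\qquad
X_p=\tfrac1{\sqrt2}\,a_pv^\top+\Big(I-\big(1-\tfrac1{\sqrt2}\big)a_pa_p^\top\Big)G_p .
\]
Player $p$ sees only $X_p$. In each round, the players simultaneously broadcast symbols from finite alphabets determined by the earlier rounds. The \emph{total cost} $B$ is the worst-case sum, over players and rounds, of $\log_2$ of the alphabet sizes. A protocol \emph{succeeds} if its transcript and coins determine a unit vector $\hat u$ with $\Pr(|\langle\hat u,v\rangle|\ge\|v\|/4)\ge1/2$.
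\end{definition}

The vector $a_p$ has norm one and is orthogonal to $\one$. Given $a_p$, the vectors $X_p^\top a_p=(v+G_p^\top a_p)/\sqrt2$ and $\xi_p=(v-G_p^\top a_p)/\sqrt2$ are independent standard Gaussians. They are also independent of $(I-a_pa_p^\top)X_p=(I-a_pa_p^\top)G_p$. Dropping the index $p$, each player's variables therefore satisfy
\begin{equation}\label{eq:law}
X,\ a,\ \xi\text{ are independent},\qquad X\sim\gamma,\quad\xi\sim\gamma,\qquad v=(X^\top a+\xi)/\sqrt2 .
\end{equation}
In the reduction, $O_p$ marks the poisoned clients and the honest mean is nearly a multiple of $v$. By \eqref{eq:law}, a player initially has no information about $O_p$.

\begin{theorem}\label{thm:pd}
A successful one-round protocol has $B\ge mD/200$. A successful $r$-round protocol has $B\ge c_0\,sD\,\kappa^{-3r}$, where $\kappa=43PD/s$.
\end{theorem}

The difficulty with several rounds is feedback. Information about $v$ tells a player something about $a$, which lets it send a more useful message about $v$. The next lemma bounds the gain of this loop by $O(D/s)$, regardless of the length of the message.

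\begin{lemma}[bounded amplification]\label{lem:key}
Let $(X,a,v)$ be as in \eqref{eq:law}, and let $T$ be any finite-valued random variable on the same probability space. For every integer $L\ge1$,
\[
I(v;T)\le\frac{I(X;T)}{L}+12D\sqrt{\frac Ls}+\frac{43D}{s}\,I(a,v;T\mid X).
\]
\end{lemma}

\begin{remark}
Several secure sums over subsets of clients, run in parallel, form one sum in the product group. Theorem~\ref{thm:main} therefore also bounds the total number of bits opened to the server in such designs. For example, a one-round $O(1)$-robust scheme that opens bucket sums of $O(d\omega)$ bits each must open $\Omega(N/\omega)$ of them. If $n\le d$ and the buckets are disjoint, the average bucket hides only $O(\omega)$ clients.
\end{remark}

\section{Robust DME and PCA in Data Streams}\label{sec:stream}

Theorem~\ref{thm:pd} allows interaction, so it also covers algorithms that read the rows one at a time in adversarial order. Memory is measured in bits, and random bits are free.

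\begin{theorem}\label{thm:stream}\leavevmode
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:main}, every $\rho$-robust $k$-pass streaming algorithm uses at least $N^2/C_{\rho,\eta}^{\,k}$ bits, where $C_{\rho,\eta}$ depends only on $\rho$ and $\eta$.
\item[(b)] Let $R\ge2$ and $d\ge CR$. Consider streams of at most $d$ vectors in $\R^d$ for which the two largest eigenvalues of $\sum_ix_ix_i^\top$ satisfy $\lambda_1\ge R\lambda_2$, and let $u_1$ be the top eigenvector. Every $k$-pass algorithm that finds a unit $\hat u$ with $|\langle\hat u,u_1\rangle|\ge1/2$ with probability $2/3$ uses at least $d^2R^{-CkR}$ bits.
\end{enumerate}
\end{theorem}

By (a), nearly linear memory requires $\Omega(\log d)$ passes when $n\ge d$. Thus the single-pass guarantee of \cite{dkpp} cannot be extended to adversarial order, and the number of passes in their multi-pass algorithm is optimal up to the power of the logarithm.

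By (b), one-pass PCA in $d^{2-\Omega(1)}$ bits requires $R=\Omega(\log d/\log\log d)$. Price and Xun \cite{px} show that $R=O(\log n\log d)$ suffices in nearly linear memory. At constant accuracy, their lower bound for general streaming algorithms covers only constant $R$. The threshold $\log d/\log\log d$ was known for Oja's algorithm \cite{kw}, and (b) establishes it for all algorithms.

\section{Conclusion}\label{sec:conc}

For a constant poisoned fraction and every constant number of rounds, we determined up to a logarithmic factor the cost of matching a trusted server's robustness with SecAgg. A second round permits a random projection, and a further polynomial saving requires logarithmically many rounds.

We have not optimized constants or the server's running time, and we do not claim that the dependence on $\rho$ and $\eta$ is tight. Our honest vectors have bounded covariance but are not i.i.d. The cost with many i.i.d.\ honest clients remains open, as does the cost of achieving robustness and differential privacy together.

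\begin{thebibliography}{99}\small
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bbcr} B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.
\bibitem{bclm} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{IMRN}, 2011.
\bibitem{bonawitz} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
\bibitem{cce} E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{GAFA}, 2009.
\bibitem{cr} A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.}, 2012.
\bibitem{cks} W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022. arXiv:2203.03761.
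\bibitem{freq} W.-N. Chen, A. \"Ozg\"ur, G. Cormode, A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. AISTATS 2023.
\bibitem{dks} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.
\bibitem{dkk} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem{dkbook} I. Diakonikolas, D. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge, 2023.
\bibitem{dkpp} I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML 2022.
\bibitem{dhl} Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
\bibitem{hh} A. Gasc\'on, P. Kairouz, Z. Sun, A. T. Suresh. Federated heavy hitter recovery under linear sketching. ICML 2023.
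\bibitem{kw} P. Kacham, D. Woodruff. Approximating the top eigenvector in random order streams. NeurIPS 2024.
\bibitem{aopfl} P. Kairouz, H. B. McMahan, et al. Advances and open problems in federated learning. \emph{Found. Trends Mach. Learn.}, 2021.
\bibitem{khj} S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR 2022.
\bibitem{lrv} K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem{randeigen} D. Z. Lee, A. Kolluri, P. Saxena, E.-C. Chang. A practical and secure Byzantine robust aggregator. 2025.
\bibitem{lm} G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem{rfa} K. Pillutla, S. Kakade, Z. Harchaoui. Robust aggregation for federated learning. \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{px} E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS 2024.
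\bibitem{sherstov} A. Sherstov. The communication complexity of gap Hamming distance. \emph{Theory Comput.}, 2012.
\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
\bibitem{brea} J. So, B. G\"uler, A. S. Avestimehr. Byzantine-resilient secure federated learning. \emph{IEEE JSAC}, 2021.
\bibitem{scv} J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
\bibitem{ullah} E. Ullah, C. A. Choquette-Choo, P. Kairouz, S. Oh. Private federated learning with autotuned compression. ICML 2023.
\bibitem{share} R. K. Velicheti, D. Xia, O. Koyejo. Secure Byzantine-robust distributed learning via clustering. 2021.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 2012.
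\bibitem{zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. Jordan. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}

\paragraph{Rounding}
Each client rounds every coordinate to the nearest multiple of $\sigma\sqrt{\eta/d}$. Every vector, and hence $\mu_\cH$, moves by at most $\sigma\sqrt\eta/2$. Afterwards $\|\Sigma_\cH\|^{1/2}\le2\sigma$. In the rest of this section, $x_i$, $\mu_\cH$ and $\Sigma_\cH$ refer to the rounded vectors. After a public rescaling, every coordinate of every sum below is an integer of $O(\omega)$ bits. It is therefore recovered exactly from a sum modulo $2^{O(\omega)}$.

\paragraph{One round, $n\le d$}
The server obtains all inputs from $nd$ coordinates. It outputs $\mu_\cK$ for any $\cK$ with $|\cK|\ge(1-\eta)n$ and $\|\Sigma_\cK\|^{1/2}\le2\sigma$. By Lemma~\ref{lem:overlap}, the total error is at most $(4\sqrt2+\frac12)\sigma\sqrt\eta$.

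\paragraph{One round, $n>d$}
Let $w=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ and $\theta=8\sigma/\sqrt w$. Shared randomness selects $q=Cd$ buckets, each made of $w$ independent uniform indices. In block $j$, a client writes its vector times its multiplicity in bucket $j$. From these $qd$ coordinates the server obtains the i.i.d.\ bucket means $Y_1,\dots,Y_q$.

A bucket contains a poisoned index with probability at most $1/4$. Otherwise its indices are independent and uniform in $\cH$. Chebyshev's inequality gives, for each unit $u$,
\[
\Pr\big(|\langle Y_j-\mu_\cH,u\rangle|>\theta\big)\le\tfrac14+\tfrac1{16}.
\]
These events are unions of two halfspaces, so they have VC dimension $O(d)$. By the VC theorem, with probability $0.9$ all their empirical frequencies are within $1/8$ of their probabilities. In that case $y=\mu_\cH$ has the following property: for every unit $u$, more than half of the $j$ satisfy $|\langle Y_j-y,u\rangle|\le\theta$.

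The server outputs any $y$ with this property. Two majorities intersect, so $\|y-\mu_\cH\|\le2\theta\le46\sigma\sqrt\eta$. Adding the rounding error proves Theorem~\ref{thm:one}.

\paragraph{Two rounds}
If $n>d$, use Theorem~\ref{thm:one}. Otherwise run the protocol of Section~\ref{sec:main}, which sums $O(n^2)+d$ coordinates. For every $\cK$,
\[
\|\Sigma_\cK\|^{1/2}=|\cK|^{-1/2}\max_{\|z\|=1}\Big\|\sum_{i\in\cK}z_i(x_i-\mu_\cK)\Big\| .
\]
Apply Lemma~\ref{lem:rm}(b) to the span of the inputs. With probability $0.9$, the projection changes this quantity by a factor of at most $2$, for all $\cK$ simultaneously. Then $\cH$ is a valid choice in Step 3, and every valid choice has $\|\Sigma_\cK\|^{1/2}\le8\sigma$. By Lemma~\ref{lem:overlap}, the total error is at most $(10\sqrt2+\frac12)\sigma\sqrt\eta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The counting bound}
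This step is the argument of \cite{cks}. Give every client the same uniform point of the ball of radius $c$, and fix the coins so that the success probability is at least $2/3$. The server has at most $2^b$ possible views, and the error radius is $\rho\sigma\sqrt\eta\le c/2$. Comparing volumes gives $2^{b-d}\ge2/3$, so $b\ge d-1$.

\paragraph{Parameter selection}
Let $D=d$ for part (a) and $D=N$ for part (b). Set
\[
P=\lceil(48\rho)^2\rceil,\quad g=\lceil2/\eta\rceil,\quad h=\lceil n/N\rceil,\quad s=\Big\lfloor\frac n{hPg}\Big\rfloor,\quad m=sg,\quad n_0=Pm .
\]
Then $g\ge8$, $2\le\eta g\le9/4$ and $h\le2n/N$. The assumption on $N$ gives $Pg\le\eta N/4$. It follows that
\[
N/4\le n_0\le N\le D,\qquad 0\le n-hn_0<hPg\le\eta n/2 .
\]
The problem is invariant under scaling, so we may assume $\sigma^2=16D/n_0$.

\paragraph{The reduction}
Player $p$ forms the centered matrix $\tilde X_p=(I-\one\one^\top/m)X_p$. It pads each row with zeros to dimension $d$, clips it to norm $c$, and gives it to $h$ clients. The remaining $n-hn_0$ clients hold zero and belong to player $P$. Let $\cH$ consist of the clients that hold a row of some $\tilde X_p$ with index outside $O_p$. At most $n/g+\eta n/2\le\eta n$ clients lie outside $\cH$.

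In each round, every player broadcasts the sum of its clients' messages. Adding the broadcasts gives the server's view. The SecAgg protocol is thus simulated in the same number of rounds with total cost $B\le Pb$.

\paragraph{The input is valid}
Let $G$ be the $n_0\times D$ matrix obtained by stacking the $G_p$, and define the event
\[
\mathcal E=\Big\{\|G\|\le3\sqrt D,\quad\max_p\|X_p\|\le3\sqrt D,\quad\|v\|\ge\sqrt D/2\Big\}.
\]
By Lemma~\ref{lem:rm}(a), \eqref{eq:law} and Chebyshev's inequality for $\|v\|^2$, it fails with probability at most $(P+1)e^{-D/2}+4/D\le1/6$.

Assume $\mathcal E$. Every row has norm at most $3\sqrt D\le\sigma\sqrt N\le c$, so clipping has no effect. Since $a_p\perp\one$, we have $\tilde X_p=a_pv^\top/\sqrt2+F_pG_p$ for a matrix $F_p$ with $\|F_p\|\le1$. Every entry of $a_p$ outside $O_p$ equals $-\lambda$, where
\[
\lambda=\big(gm(1-1/g)\big)^{-1/2}.
\]
Each honest row is therefore the common vector $-\lambda v/\sqrt2$ plus a row of some $F_pG_p$. The covariance is at most the second moment about this common vector, so
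\[
\|\Sigma_\cH\|\le\frac{\|G\|^2}{n_0(1-1/g)}\le\sigma^2 .
\]

\paragraph{The honest mean reveals $v$}
The rows of $\tilde X_p$ sum to zero. Its honest rows thus sum to $-\tilde X_p^\top\one_{O_p}=-\sqrt{s(1-1/g)}\,X_p^\top a_p$, and their mean is $-\lambda X_p^\top a_p$. Averaging over players gives
\[
\mu_\cH=-\frac\lambda{\sqrt2}(v+\zeta),\qquad\zeta=\frac1P\sum_pG_p^\top a_p,\qquad\|\zeta\|\le\frac{\|G\|}{\sqrt P}\le3\sqrt{D/P}.
\]
Let $\hat v$ be the first $D$ coordinates of $-\sqrt2\hat\mu/\lambda$. With probability at least $\frac56\cdot\frac23>\frac12$, the event $\mathcal E$ holds and the estimate is accurate. Since $2\rho^2\sigma^2\eta/\lambda^2\le32\rho^2\eta gD/P\le72\rho^2D/P$, we then have
\[
\|\hat v-v\|\le(9\rho+3)\sqrt{D/P}\le\sqrt D/4\le\|v\|/2 .
\]
The angle between $\hat v$ and $v$ is at most $30^\circ$, so the players succeed by outputting $\hat v/\|\hat v\|$.

\paragraph{Applying Theorem~\ref{thm:pd}}
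For one round, $Pb\ge md/200$ and $m\ge N/(4P)$. Hence $b\ge dN/(800P^2)$, which is (a).

For $r$ rounds and $D=N$, we have $s\ge N/(4Pg)$ and $\kappa\le172P^2g$. Hence
\[
b\ge c_0N^2(172P^2g)^{-(3r+1)} .
\]
Since $P^2g=O(\rho^4/\eta)$ and $3r+1\le4r$, this is (b). \qed

\section{Proof of Theorem~\ref{thm:pd}}

Fix the coins so that the protocol is deterministic and still succeeds. Let $M_{p,t}$ be the message of player $p$ in round $t$, let $\Pi_t$ be the transcript of the first $t$ rounds, and put $I_t=I(v;\Pi_t)$. By the chain rule, $H(\Pi_r)\le B$.

Each event $\{\Pi_t=\tau\}$ is a product set in $(X_1,\dots,X_P)$, and the pairs $(a_p,X_p)$ are independent given $v$. Therefore
\begin{equation}\label{eq:ci}
\text{the pairs }(a_p,X_p),\ p\in[P],\text{ are independent given }(v,\Pi_t).
\end{equation}
By \eqref{eq:ci} and subadditivity of entropy,
\[
I_{t+1}-I_t\le\sum_pI(v;M_{p,t+1}\mid\Pi_t)=\sum_p\big(I(v;\Pi_t,M_{p,t+1})-I_t\big),
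\]
and hence
\begin{equation}\label{eq:step}
I_{t+1}\le\sum_pI(v;\Pi_t,M_{p,t+1}).
\end{equation}

\paragraph{Success requires information}
If $v$ were independent of $\Pi_r$, the success event would have probability at most $2e^{-D/32}$, by Lemma~\ref{lem:rm}(c). Its true probability is at least $1/2$. Data processing applied to its indicator gives, for $D\ge200$,
\begin{equation}\label{eq:fano}
I_r\ge\tfrac12\ln\big(e^{D/32}/2\big)-\ln2\ge D/100 .
\end{equation}

\paragraph{One round}
Fix a player and write $M$ for its message, which is a function of $X$. Since $v$ is independent of $a$, \eqref{eq:law} and data processing give
\[
I(v;M)\le I(v;M\mid a)\le I(X^\top a;M\mid a).
\]
The blocks of $\one_O$ are independent, and each has covariance at most $I/g$. Hence $\E[aa^\top]\preceq I/(m-s)\preceq2I/m$.

Let $\pi$ be the law of $a$. Apply Lemma~\ref{lem:bl} to the law of $X$ given $M$, with the projections $X\mapsto aa^\top X$ and the weights $m\pi(a)/2$. Because $a$ is independent of $(X,M)$, averaging over $M$ gives $I(X^\top a;M\mid a)\le2H(M)/m$. By \eqref{eq:step}, $I_1\le2B/m$, and \eqref{eq:fano} gives $B\ge mD/200$.

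\paragraph{Several rounds}
We first show that a player learns no more about its hidden variables than an observer learns about $v$. This is the usual comparison of internal and external information \cite{bbcr}. Let $M_{-p,j}$ denote the other players' messages in round $j$. The message $M_{p,j}$ is determined by $(X_p,\Pi_{j-1})$, so
\begin{align*}
I(a_p,v;\Pi_t,M_{p,t+1}\mid X_p)
&=\sum_{j\le t}\Big[H(M_{-p,j}\mid X_p,\Pi_{j-1})-H(M_{-p,j}\mid a_p,v,X_p,\Pi_{j-1})\Big]\\
&\le\sum_{j\le t}\Big[H(M_{-p,j}\mid\Pi_{j-1})-H(M_{-p,j}\mid v,\Pi_{j-1})\Big]\le I_t .
\end{align*}
The first inequality drops conditioning in the first term and uses \eqref{eq:ci} in the second. The last is the chain rule.

Now apply Lemma~\ref{lem:key} with $T=(\Pi_t,M_{p,t+1})$, for which $I(X_p;T)\le B$. Put $\epsilon=B/L+12D\sqrt{L/s}$. Then \eqref{eq:step} gives
\[
I_{t+1}\le P\epsilon+\kappa I_t .
\]
Since $I_0=0$ and $\kappa-1\ge P$, we get $I_r\le\epsilon\kappa^r$. By \eqref{eq:fano}, for every integer $L\ge1$,
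\[
\frac BL+12D\sqrt{\frac Ls}\ge\frac D{100\kappa^r}.
\]
Let $L_0=s/(2400\kappa^r)^2$. If $L_0\ge1$, take $L=\lfloor L_0\rfloor\ge L_0/2$. The second term on the left is at most half of the right side, so $B\ge L_0D/(400\kappa^r)$. If $L_0<1$, the same bound follows from $B\ge I_r\ge D/100$. In both cases $B\ge c_0sD\kappa^{-3r}$. \qed

\section{Proof of Theorem~\ref{thm:stream}}

Order the stream player by player. The players simulate a $k$-pass algorithm with $b$ bits of memory by broadcasting the memory state at the end of each player's segment. This takes $kP$ rounds, with one speaker per round, and has total cost $kPb$. If the simulation succeeds, Theorem~\ref{thm:pd} gives
\begin{equation}\label{eq:stream}
b\ge\frac{c_0\,sD}{kP}\,\kappa^{-3kP}.
\end{equation}

For (a), use the reduction of Appendix~\ref{app:main} with $D=N$. There $P$, $\kappa$ and $N/s$ are bounded in terms of $\rho$ and $\eta$, so \eqref{eq:stream} gives the claim.

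For (b), take $D=d$, $g=2$, $P=\lceil C_1R\rceil$ and $s=\lfloor d/(2P)\rfloor$, for a large constant $C_1$. Stream the rows of the matrix $Y$ obtained by stacking the $X_p$. Then $Y=\theta z\bar v^\top+E$, where $z$ is a unit vector, $\bar v=v/\|v\|$, $\theta=\sqrt{P/2}\,\|v\|$ and $\|E\|\le\|G\|$.

On the event $\mathcal E$ of Appendix~\ref{app:main}, we have $\theta\ge\sqrt{Pd/8}$ and $\|E\|\le3\sqrt d$. By Weyl's inequality, $\sqrt{\lambda_1}\ge\theta-3\sqrt d$ and $\sqrt{\lambda_2}\le3\sqrt d$, so $\lambda_1\ge R\lambda_2$. Moreover,
\[
\theta-3\sqrt d\le\|Yu_1\|\le\theta|\langle u_1,\bar v\rangle|+3\sqrt d .
\]
For large $C_1$, the lines spanned by $u_1$ and $v$ are therefore within $15^\circ$ of each other. A correct output is within $60^\circ$ of the first line, hence within $75^\circ$ of the second, and $\cos75^\circ>1/4$. The simulation thus succeeds with probability at least $\frac56\cdot\frac23$. Since $s=\Omega(d/R)$ and $\kappa=O(R^2)$, \eqref{eq:stream} gives $b\ge d^2R^{-CkR}$. \qed

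\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:overlap}}
Let $\alpha=|\cH\setminus\cK|/|\cH|\le\eta/(1-\eta)$. Let $i$ be uniform in $\cH$ and let $u$ be a unit vector. The covariance of $\langle u,x_i\rangle$ with the indicator of $i\in\cK$ equals $(1-\alpha)\langle u,\mu_{\cH\cap\cK}-\mu_\cH\rangle$. By Cauchy--Schwarz, it is at most $\sqrt{\alpha(1-\alpha)\|\Sigma_\cH\|}$. Since $\alpha/(1-\alpha)\le\eta/(1-2\eta)\le2\eta$, we get $\|\mu_{\cH\cap\cK}-\mu_\cH\|\le\sqrt{2\eta\|\Sigma_\cH\|}$. Exchange $\cH$ and $\cK$, and add the two bounds. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
Write $J=I(a,v;T\mid X)$, let $\pi$ be the law of $a$, and let $\mathcal L(\cdot\mid\cdot)$ denote a conditional law. The plan is to draw $L$ copies of $(a,v)$ and show that the copies of $v$ are close to independent. They must then share the budget $I(X;T)$ among them.

\paragraph{Drawing copies}
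Given $(X,T)$, draw $(a^1,v^1),\dots,(a^L,v^L)$ independently from $\mathcal L(a,v\mid X,T)$. Let $A\in\R^{L\times m}$ and $V\in\R^{L\times D}$ have these vectors as rows, and put $\Xi=\sqrt2V-AX$.

Let $\mathbb Q$ be the reference law under which $X$, $A$ and $\Xi$ are independent, $X$ and $\Xi$ are standard Gaussian, and the rows of $A$ are i.i.d.\ from $\pi$. By \eqref{eq:law} and the chain rule,
\begin{gather}
\E\,\KL\big(\mathcal L(X,A,V\mid T)\,\|\,\mathbb Q\big)=I(X;T)+LJ,\label{eq:budget}\\
\E\,\KL\big(\mathcal L(\Xi\mid X,A,T)\,\|\,\gamma\big)\le LJ,\qquad
\E\,\KL\big(\mathcal L(a\mid X,T)\,\|\,\pi\big)\le J.\label{eq:parts}
\end{gather}
Under $\mathbb Q$ and given $A$, the columns of $V$ are i.i.d.\ $N(0,K)$, where $K=(I+AA^\top)/2$. The log-density of this conditional law with respect to $\gamma$ is
\[
\Lambda=\tfrac12\tr\big(V^\top(I-K^{-1})V\big)-\tfrac D2\ln\det K .
\]
Each pair $(v^\ell,T)$ has the law of $(v,T)$, and $v\sim\gamma$. Therefore
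\begin{equation}\label{eq:master}
L\,I(v;T)\le\E\,\KL\big(\mathcal L(V\mid T)\|\gamma\big)\le\E\,\KL\big(\mathcal L(V\mid A,T)\|\gamma\big)\le I(X;T)+LJ+\E\Lambda .
\end{equation}
The first step is superadditivity of divergence from a product law, and the second is convexity. In the third, we change the reference law from $\gamma$ to $\mathbb Q(V\mid A)$, which produces $\E\Lambda$, and bound the remaining divergence by \eqref{eq:budget}.

\paragraph{Bounding the log-density}
Let $\Delta=K-I$ and $\tau=\tr\Delta_+$. The eigenvalues of $\Delta$ are at least $-1/2$. They sum to zero because the rows of $A$ are unit vectors. Hence the negative eigenvalues sum to $-\tau$, and $\tau\le L/2$. Since $-\ln(1+\delta)\le2|\delta|$ on $[-1/2,0]$, we have $-\ln\det K\le2\tau$.

Let $W=(I-K^{-1})_+$. Its nonzero eigenvalues are $\delta/(1+\delta)$, where $\delta$ ranges over the positive eigenvalues of $\Delta$. Using $AA^\top=I+2\Delta$, we get
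\[
0\preceq W\preceq I,\qquad\tr W\le\tau,\qquad\tr(WAA^\top)\le2\tau .
\]
Since $V=(AX+\Xi)/\sqrt2$, it follows that
\[
\Lambda\le\tfrac12\|W^{1/2}AX\|_F^2+\tfrac12\|W^{1/2}\Xi\|_F^2+D\tau\le\tau\|X\|^2+\tfrac12\|W^{1/2}\Xi\|_F^2+D\tau .
\]
For fixed $W$ and standard Gaussian $\Xi$,
\[
\ln\E_\gamma e^{\|W^{1/2}\Xi\|_F^2/4}=-\tfrac D2\ln\det(I-W/2)\le\tfrac D2\tr W .
\]
Applying \eqref{eq:dv} conditionally on $(X,A,T)$, and then \eqref{eq:parts}, gives
\[
\tfrac12\E\|W^{1/2}\Xi\|_F^2\le2LJ+D\,\E\tau .
\]
Next let $u=\max(\|X\|-2\sqrt D,0)$. Since $m\le D$, Lemma~\ref{lem:rm}(a) gives $\E u^2\le2$. Also $\|X\|^2\le8D+2u^2$ and $\tau\le L/2$, so $\E[\tau\|X\|^2]\le8D\,\E\tau+2L$. Altogether,
\begin{equation}\label{eq:lambda}
\E\Lambda\le10D\,\E\tau+2L+2LJ .
\end{equation}

\paragraph{The copies are nearly orthogonal}
Fix $y\in\R^m$. Under $\pi$, the inner product $\langle y,a\rangle$ is a sum of $s$ independent centered terms, one per block. If $y^{(j)}$ is the part of $y$ in block $j$, the $j$-th term lies in an interval of squared length at most $2\|y^{(j)}\|^2/(s(1-1/g))\le4\|y^{(j)}\|^2/s$. Hoeffding's lemma gives $\E_\pi e^{\langle y,a\rangle}\le e^{\|y\|^2/(2s)}$. So, for an orthogonal projection $U$ of rank $k$ and an independent $z\sim N(0,I_m)$,
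\begin{equation}\label{eq:mgf}
\E_\pi e^{s\|Ua\|^2/4}=\E_z\E_\pi e^{\sqrt{s/2}\,\langle Uz,a\rangle}\le\E_ze^{\|Uz\|^2/4}=2^{k/2}.
\end{equation}

Condition on $(X,T)$. Let $\nu=\mathcal L(a\mid X,T)$ and $\Gamma=\E_\nu[aa^\top]$, so that $\tr\Gamma=1$. Let $U$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $4/s$. Its rank satisfies $k\le\frac s4\tr(U\Gamma)$. By \eqref{eq:dv} and \eqref{eq:mgf}, $\frac s4\tr(U\Gamma)\le\KL(\nu\|\pi)+k/2$. Hence
\[
\tr(U\Gamma)\le8\,\KL(\nu\|\pi)/s .
\]
Let $F$ be the off-diagonal part of $A(I-U)A^\top$. Then
\[
2\Delta=AUA^\top-\operatorname{diag}\big(\|Ua^\ell\|^2\big)_{\ell\le L}+F .
\]
The map $M\mapsto\tr M_+=\max_{0\preceq Z\preceq I}\tr(ZM)$ is subadditive, so
\[
2\tau\le\tr(AUA^\top)+\sqrt L\,\|F\|_F .
\]
The rows of $A$ are conditionally i.i.d.\ from $\nu$. Thus the first term has conditional mean $L\tr(U\Gamma)$. Each off-diagonal entry of $F$ has conditional second moment $\tr\big(((I-U)\Gamma)^2\big)\le4/s$, so $\|F\|_F$ has conditional mean at most $2L/\sqrt s$. Averaging over $(X,T)$ and using \eqref{eq:parts} gives
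\begin{equation}\label{eq:tau}
\E\tau\le L\Big(\frac{4J}s+\sqrt{\frac Ls}\Big).
\end{equation}

\paragraph{Combining the bounds}
Substituting \eqref{eq:lambda} and \eqref{eq:tau} into \eqref{eq:master} and dividing by $L$, we obtain
\[
I(v;T)\le\frac{I(X;T)}L+2+10D\sqrt{\frac Ls}+\Big(3+\frac{40D}s\Big)J .
\]
Since $s\le D$, we have $D\sqrt{L/s}\ge1$ and $D/s\ge1$, and the lemma follows. \qed

\end{document}
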